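# On stationary designs in truss topology optimization: optimality conditions and complexity

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider weight minimization for elastic trusses under stress constraints. A design is called stationary if no first-order descent direction is tangent to the set of feasible designs. For trusses without contact, with any number of load cases, and for almost all stress bounds, we prove that a design is stationary if and only if the KKT conditions hold at each of its equilibrium displacements. No constraint qualification is assumed, and nodes may vanish. The exceptional bounds matter: there is a two-load truss whose unique optimum is not a KKT point. This disproves the multiple-load form of a conjecture of Achtziger.

We then determine the complexity of stationarity. For planar trusses of one material with two load cases, recognizing a stationary design is coNP-complete when its stiffness matrix is non-singular, and ∀ℝ-complete in general. With a single load case, computing any stationary design is NP-hard, provided that the problem includes either upper bounds on the bar volumes, or an obstacle with a negative gap together with one bar of a weaker material.

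KEY WORDS: topology optimization; stress singularity; stationarity; vanishing constraints; computational complexity

## 1. INTRODUCTION

A stress constraint disappears together with its bar. Optimal trusses may therefore lie in degenerate parts of the design domain, which are usually approached through a sequence of perturbed problems. Evgrafov and Patriksson [1] pointed out that numerical methods deliver only stationary points of these problems, and asked what can be said about their limits. They proved that the limits satisfy Fritz–John conditions, and named the improvement of these conditions as the main open task.

The best possible first-order conclusion would be that the limiting design admits no feasible descent direction. We study this property and answer three questions.

1. *Which multiplier conditions express it?* Theorem 3.1 gives necessary and sufficient conditions, for contact-free problems and almost all stress bounds. Theorem 5.2 shows that 'almost all' cannot be dropped.
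2. *Can it be verified?* Not efficiently, unless P = NP. With two load cases it is hard even to distinguish a unique global optimum from a design at which a smooth feasible descent curve starts (Theorems 5.1 and 5.4).
3. *Can it be attained?* With upper bounds on the volumes, or with an interfering obstacle and two materials, this is NP-hard already for one load case (Theorem 6.1).

### 1.1. Equilibrium problem

We use the variables of Reference [1], with unit Young modulus. Bar $i$ has volume $x_i\ge0$, strain $B_iu$, and pseudo-force $s_i$ (tension times length). For a bar with end nodes $p,\tilde p$,
$$B_iu=(u_p-u_{\tilde p})\cdot(p-\tilde p)/|p-\tilde p|^2 .$$
The matrix $B$ has rows $B_i$, and $K(x)=\sum_ix_iB_i^tB_i$ is the stiffness matrix. Equilibrium under the load $f^k$ means
$$B^ts^k=f^k,\qquad s_i^k=x_iB_iu^k\quad\text{for all }i.\tag{1}$$
If rigid obstacles are present, the first equation becomes $B^ts^k+C^t\lambda^k=f^k$, with $0\le\lambda^k\perp g-Cu^k\ge0$. Obstacles occur only in Section 6.

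### 1.2. Weight minimization problem

Given bounds $\underline\sigma_i<0<\bar\sigma_i$, the problem is
$$(\mathcal W)\qquad\min_{(x,s,u)}\ w(x):=\sum_ix_i\quad\text{s.t.}\quad x\ge0,\quad(1),\quad\underline\sigma_ix_i\le s_i^k\le\bar\sigma_ix_i\ \text{ for all }i,k.$$
A design $x$ is *feasible* if it is part of a feasible triple. Its *support* is the set of present bars. If $K(x)$ is singular, the equilibrium displacement $u=(u^k)$ is not unique.

### 1.3. Stationarity

A feasible design $x$ is *stationary* if there is no sequence of feasible designs $x^j\to x$, $x^j\ne x$, with
$$\limsup_j\ \frac{w(x^j)-w(x)}{\|x^j-x\|}<0 .$$
Throughout, $\|\cdot\|$ is the maximum norm. Every locally optimal design is stationary. Stationarity is a property of the design alone. If $K(x)$ is non-singular, the state depends smoothly on the design, and the notion coincides with B-stationarity of $(x,s,u)$.

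Let $P$ be the support of $x$. By Farkas' lemma, $(x,s,u)$ fails to be a KKT point of $(\mathcal W)$ exactly when there are $d$ and $v=(v^k)$ with $w(d)<0$ and
$$\begin{aligned}&K(d)u^k+K(x)v^k=0,\\&B_iv^k\le0\ \text{ if }B_iu^k=\bar\sigma_i,\qquad B_iv^k\ge0\ \text{ if }B_iu^k=\underline\sigma_i&&(i\in P),\\&d_i\ge0,\ \text{ and }d_i=0\text{ unless }\underline\sigma_i\le B_iu^k\le\bar\sigma_i\text{ for all }k&&(i\notin P).\end{aligned}\tag{2}$$

## 2. PREVIOUS RESULTS

### 2.1. Perturbations and the extended formulation

Singular optima were discovered by Sved and Ginos [2]. The perturbation of Cheng and Guo [3] approximates global solutions [4], and so does that of Reference [1]. Stolpe and Svanberg [5] applied non-linear programming directly to the extended formulation $(\mathcal W)$. As reported in Reference [1, Section 2.2], Achtziger [6] conjectured that all global solutions of contact-free problems with stress and local buckling constraints are KKT points of this formulation. With one load case and stress constraints only, the problem reduces to linear programming [7].

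### 2.2. Vanishing constraints

Achtziger and Kanzow [8] placed such problems in a general framework. There, minimizers are KKT points under a linear independence condition; see Niederer *et al.* [9] for a recent version covering multiple loads. Linear independence is generic when all constraint functions may be perturbed [10]. For trusses, however, it fails whenever $K(x)$ is singular. A null vector of $K(x)$ then yields a dependence between the equilibrium equations and the active bounds $x_i\ge0$. Theorem 3.1 covers this case and perturbs only the stress bounds. Its use of Sard's theorem along a ray follows an idea of Bolte *et al.* [11].

### 2.3. Complexity

Truss design with discrete sizes is NP-hard [12]. Testing local optimality is hard in quadratic [13] and bilevel [14] programming, as is testing stationarity of piecewise affine functions (see Reference [15]). Finding a local minimizer of a quadratic program is also NP-hard [16]. These results allow arbitrary objectives or constraints, and we know of no counterpart for $(\mathcal W)$.

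The class ∃ℝ consists of the problems reducible to the solvability of polynomial systems over the reals. It contains NP, and ∀ℝ consists of the complementary problems.

## 3. OPTIMALITY CONDITIONS

*Theorem 3.1*

Fix a ground structure without obstacles and finitely many loads.

(i) If a feasible design yields a KKT point of $(\mathcal W)$ with every one of its equilibrium displacements, then it is stationary.

(ii) For all stress bounds $(\underline\sigma,\bar\sigma)$ outside a semialgebraic set of measure zero, the converse holds for every feasible design.

*Proof*

(i) Suppose that $x$ is not stationary. Choose feasible $x^j=x+t_jd^j$ with $t_j\downarrow0$, $d^j\to d$, $w(d)<0$, and a common support $P'\supseteq P$. Take equilibrium displacements $u^j$ orthogonal to $\operatorname{null}B_{P'}$. They are bounded by the stress constraints, so we may assume that $u^j\to u$. Then $K(x)u=f$ and
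$$K(x)(u^j-u)/t_j=-K(d^j)u^j .$$
Hence the component of $(u^j-u)/t_j$ orthogonal to $\operatorname{null}K(x)=\operatorname{null}B_P$ converges to some $v$. Passing to the limit in this equation and in the stress constraints gives (2).

(ii) *The exceptional set.* Fix disjoint sets of bars $P$ and $S\neq\emptyset$, and put $N=\operatorname{null}B_P$. Let $Z$ consist of the triples $(x,u,y)$ such that

- $x$ has support $P$ and is stationary among the feasible designs with that support;
- $u$ is an equilibrium displacement of $x$;
- $y\ge0$ has support $S$, and $K(y)u^k\perp N$ for all $k$.

The set $Z$ is semialgebraic and does not depend on the stress bounds in $S$. On $Z$ define
$$\rho=\max_{i\in S}\max_k\max\{B_iu^k/\bar\sigma_i,\ B_iu^k/\underline\sigma_i\}.$$
Call a point of $Z$ *relievable* if there is an $M$ such that, for all small $t>0$, some point of $Z$ within distance $Mt$ has the same weight $w(x)$ and $\rho\le1-t$. Points with $\rho<1$ are relievable. Let $E(P,S)$ be the set of stress bounds for which some point with $\rho=1$ is not. This set is semialgebraic by the Tarski–Seidenberg theorem.

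Multiplying the bounds in $S$ by $\tau>0$ leaves $Z$ unchanged and replaces $\rho$ by $\rho/\tau$. Partition $Z$ into finitely many semialgebraic $C^1$ manifolds on which $\rho$ is $C^1$. By the semialgebraic Sard theorem, these restrictions of $\rho$ have finitely many critical values [17].

If $\tau$ is not one of them, every point with $\rho=\tau$ is interior to a $C^1$ curve in $Z$ along which $\rho$ has non-zero derivative. The weight is constant on this curve, because its designs are stationary for the support $P$ and it can be followed in both directions. The point is therefore relievable for the scaled bounds. Thus $E(P,S)$ meets each such ray in a finite set, and has measure zero. We exclude the union of all the sets $E(P,S)$.

*Construction of a descent.* Let $x$ be stationary with support $P$, and suppose that $u,d,v$ satisfy (2) with $w(d)<0$. We may take $v\perp N$. Write $d=d_P+y$, where $d_P$ vanishes outside $P$ and $y$ vanishes on $P$, and let $S$ be the support of $y$. Then $(x,u,y)\in Z$ and $\rho\le1$. Let $(x_t,u_t,y_t)$ be the points given by relievability. If $S$ is empty, take $(x_t,u_t,y_t)=(x,u,0)$.

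Put $d_t=d_P+y_t$. Since $K(d_t)u_t\perp N=\operatorname{null}K(x_t)$, there is a unique $v_t\perp N$ with $K(d_t)u_t+K(x_t)v_t=0$. Moreover, $v_t\to v$ as $t\to0$.

For small $\theta>0$ the design $\hat x=x_t+\theta d_t$ has support $P\cup S$. It has an equilibrium displacement $u_t+\theta v_t+\hat v$, where
$$K(\hat x)\hat v=-\theta^2K(d_t)v_t .$$
This equation is solvable because $d_t$ vanishes outside $P\cup S$. Multiply it by $\hat v$ and use the Cauchy–Schwarz inequality. In each load case,
$$\sum_i\hat x_i(B_i\hat v)^2\le\theta^4\sum_{i\in P\cup S}\frac{d_{t,i}^2(B_iv_t)^2}{\hat x_i}=O(\theta^3).$$
So $B_i\hat v$ is $O(\theta^{3/2})$ on $P$ and $O(\theta)$ on $S$, uniformly for small $t$.

On $S$, the ratio of stress to bound is thus at most $1-t+C\theta$, with $C>0$ independent of $t$. Choose $t=C\theta$. On $P$, the sign conditions in (2) and $v_t\to v$ show that the bounds are violated by at most $o(\theta)$. Multiplying $\hat x$ by $1+o(\theta)$ makes it feasible. The resulting design lies within $O(\theta)$ of $x$ and has weight $w(x)+\theta w(d)+o(\theta)$. This contradicts stationarity. □

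## 4. TRUSSES WITH PRESCRIBED STATICS

We call a truss *standard* if it has the following properties. It is planar, its nodes are rational and either free or pinned, and its bars meet only at their ends. The matrix $B$ has full column rank. There are two rational loads and no obstacles, and all stress bounds are $\pm1$.

The two load components of a vector $q\in\mathbb R^2$ are written $q'$ and $q''$.

### 4.1. Schemes

We describe trusses by the force method. A *scheme* has *redundants* $r_j\in\mathbb R^2$ and *rows* $i$. A row consists of a non-zero linear form $L_i(r)=\sum_jL_{ij}r_j$, an *offset* $F_i\in\mathbb R^2$, and a *length* $\ell_i>0$, all rational.

Areas $a_i\ge0$ are feasible if there are $r$ and strains $e_i\in\mathbb R^2$ with
$$q_i:=L_i(r)+F_i=a_ie_i,\qquad\|q_i\|\le a_i,\tag{3}$$
$$\sum_i\ell_iL_{ij}e_i=0\quad\text{for all }j.\tag{4}$$
The weight is $\sum_i\ell_ia_i$. We call (4) the *equation of* $r_j$. A row is *fully stressed* if $a_i=\|q_i\|$.

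The forms are *sequential* if they span all linear forms and can be ordered so that each one is either independent of its predecessors or a combination of at most two of them.

### 4.2. Realization

The next result is in the spirit of the synthesis of spring networks [18]. Here, however, every auxiliary bar remains a design variable.

*Proposition 4.1 (Geometry)*

Given sequential forms and lengths, one can construct in polynomial time the ground structure of a standard truss, a partition of its bars into groups $G_i$, and rationals $\kappa\ge1$ and $\gamma_b\ne0$, such that
$$\sum_{b\in G_i}|\gamma_b|=\kappa\ell_i,\qquad\operatorname{null}B^t=\{s\mid s_b=\gamma_bL_i(r)\text{ for all }i\text{ and }b\in G_i,\text{ for some real }r\}.$$
Suppose that some rows are *marked*, that their forms are independent, and that each of these forms also belongs to an unmarked row. Then each marked group can be made a single bar with $\gamma_b>0$.

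*Proof*

Ignore the marked rows at first. Every form that depends on its predecessors gives a relation $\sum\alpha_iL_i=0$ with two or three non-zero terms. These relations are independent and define the range of $r\mapsto(L_i(r))_i$. Number them $1,2,\dots$

For each row build a zigzag with slopes $\pm1$ through integer points at heights 0 and 1, with both ends pinned at height 0. Give it one interior valley for each relation containing the row, and one more. Place the zigzags side by side, disjoint from each other.

From each peak, run a vertical bar up to a pin. From the extra valley, run a vertical bar of length $1/2$ down to a pin. From the valley belonging to relation $p$, run a vertical bar, called a *tap*, down to a free node at height $-p$. In a self-stress, equilibrium at the peaks and valleys gives all vertical bars of row $i$ a common tension $T_i$. The zigzag bars have tension $T_i/\sqrt2$.

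For each relation, join consecutive ends of its taps by horizontal bars. Join the end $Q$ of the tap of row $i$ to a pin at $Q+\eta(\alpha_i,-1)$, where $\eta$ is rational and $0<\eta\max(1,|\alpha_i|)<1/2$. By vertical equilibrium this oblique bar exerts the force $T_i(\alpha_i,-1)$ on $Q$. Horizontal equilibrium then says exactly that $\sum\alpha_iT_i=0$, and determines the horizontal tensions. The leftmost horizontal bar has tension $-\alpha_iT_i$, with $i$ the leftmost row. A second horizontal bar, if any, has tension $\alpha_iT_i$, with $i$ the rightmost row.

The only crossings are between taps and horizontal bars. Insert a free node at each of them; both tensions pass through it unchanged.

Every bar now has pseudo-force $\gamma_bT_i$ for some row $i$ and some rational $\gamma_b\neq0$. This defines the groups and proves the formula for $\operatorname{null}B^t$.

A zigzag with its vertical bars has one more bar than it has equilibrium equations at its peaks and valleys. A relation adds one more equation than bars, and a crossing adds two of each. So the number of bars minus the number of equations equals $\dim\operatorname{null}B^t$, and $B$ has full column rank.

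Finally, for a bar above a peak, $\gamma_b$ equals its length, which we may choose freely. Each zigzag has at least two such bars. If the row shares its form with a marked row $i$ that has no bar yet, give one of them the length $\kappa\ell_i$ and assign it to $G_i$. For $\kappa$ large, choose the length of another so that the remaining group has the required sum. □

We load this truss by $B^t(\gamma_bF_i)_b$, one load for each component. The *lift* of $a$ is the design $x_b=|\gamma_b|a_i$, $b\in G_i$. Its weight is $\kappa\sum\ell_ia_i$.

*Proposition 4.2 (Transfer)*

The lift of a feasible $a$ is feasible. Every other feasible design is strictly heavier than some such lift.

*Proof*

The statically admissible pseudo-forces are $s_b=\gamma_bq_i$. Bar strains $\epsilon_b$ come from a displacement exactly when they are orthogonal to $\operatorname{null}B^t$, that is, when
$$e_i=(\kappa\ell_i)^{-1}\sum_{b\in G_i}\gamma_b\epsilon_b$$
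satisfies (4). For a lift, take $\epsilon_b=\operatorname{sign}(\gamma_b)e_i$.

Conversely, let $x$ be feasible and define $e_i$ as above. If $q_i=0$, put $a_i=0$. Otherwise the numbers $x_b/|\gamma_b|$, $b\in G_i$, are at least $\|q_i\|$. Let $a_i$ be their harmonic mean with weights $|\gamma_b|$. Then (3) holds. The inequality between the harmonic and arithmetic means gives $\kappa\ell_ia_i\le\sum_{b\in G_i}x_b$. Equality holds for all $i$ only if $x$ is the lift of $a$. □

### 4.3. Building blocks

Put $c=100$. Rows are written $(L,F)$ and have unit length unless stated otherwise. From now on, all constants in $O(\cdot)$ are absolute.

Most rows receive a *target* $\nu_i\in\mathbb R^2$ with $|\nu_i'|+|\nu_i''|=1$ and $\nu_i\cdot F_i=\|F_i\|$. The *defect* of such a row is $a_i-\nu_i\cdot q_i\ge0$. We use the following blocks.

- A *plain row* has an offset $(F',0)$. Its target is $(1,0)$ if $F'\ge0$, and $(-1,0)$ otherwise.
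- A *pad* on $L$ consists of the two plain rows $(L,(\pm c,0))$.
- For $\omega=\pm1$, the *clamp* $C_\omega(L)$ consists of the two rows $(L,\pm c(1,\omega))$, with targets $\pm(1,\omega)/2$.

*Proposition 4.3 (Small defects)*

Let the rows concerned have defects at most $Y$.

(i) A row with target $(\pm1,0)$ satisfies $\|q\|\le a\le\pm q'+Y$.

(ii) A clamp $C_\omega(L)$ enforces $L'-\omega L''=O(Y)$. Both clamps together enforce $L(r)=O(Y)$.

(iii) If $\|L(r)\|\le c/2$, the rows of a pad on $L$ have $e'=\pm1+O(Y)$, and those of $C_\omega(L)$ have $e=\pm(1,\omega)+O(Y)$.

*Proof*

Claim (i) is immediate. The defect of a clamp row is $\frac12(a\mp q')+\frac12(a\mp\omega q'')$, a sum of non-negative terms. Hence $\|q\mp a(1,\omega)\|\le2Y$, which gives (ii). For (iii), divide by $a\ge c/2$. □

The *gain block* $G(D,\tau)$, for a form $D$ and a number $\tau>0$, introduces a new redundant $h$. It consists of the clamps $C_+(D+h)$ and $C_-(D-h)$, and of four rows without targets:
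$$(D+h,\,c(1,1)),\qquad(D-h,\,c(1,-1)),\qquad(D,\,(-c,0)),\qquad(h,\,(0,-c)).$$
Their lengths are $\tau,\tau,2\tau,2\tau$.

Consider a scheme with one gain block, in which all other rows have targets. It is *balanced* if $\sum\ell_iL_{ij}\nu_i=0$ for all $j$, the sum being over the rows with targets. The targets then play the role of the virtual strains of plastic design. Put
$$a_i^0=\|F_i\|,\qquad W=\sum_i\ell_ia_i^0,\qquad X=\sum_{\text{rows with targets}}\ell_i(a_i-\nu_i\cdot q_i).$$

*Proposition 4.4 (Weight)*

In a balanced scheme, every feasible state satisfies
$$\sum_i\ell_ia_i\ge W+X-2\tau D'.\tag{5}$$
If $r=0$ and the weight is at most $W$, then $a=a^0$.

Suppose that $D(r)=(v,0)$ and $h=(0,v)$ with $0\le v\le1$, and that the gain block is fully stressed. Then its clamps have zero defects, it contributes nothing to (4), and equality holds in (5).

*Proof*

By balance, the rows with targets weigh $\sum\ell_i\|F_i\|+X$. The other four weigh at least
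$$\tau(c+D''+h'')+\tau(c-D''+h'')+2\tau(c-D')+2\tau(c-h'')=6\tau c-2\tau D'.$$
This proves (5). If $r=0$, then $a\ge a^0$, which proves the second claim.

In the last situation, the two strains of each clamp cancel. The other four strains are $(1,1)$, $(1,-1)$, $(-1,0)$, $(0,-1)$. Their contributions to (4) cancel, both along $D$ and along $h$, and the four rows weigh $6\tau c-2\tau v$. □

## 5. RECOGNITION OF STATIONARY DESIGNS

### 5.1. Non-singular stiffness matrices

We use the following result of Feige [19]. There are $\gamma>0$ and a polynomial-time transformation of Boolean formulas into formulas with three distinct variables in each clause and five occurrences of each variable. Satisfiable formulas remain satisfiable. For the others, no assignment satisfies more than a fraction $1-\gamma$ of the new clauses.

*Theorem 5.1*

There is a constant $\varepsilon_*>0$ with the following property. From a Boolean formula one can construct in polynomial time a standard truss and a rational feasible design $x^0$, with $K(x^0)$ non-singular, such that:

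(i) if the formula is unsatisfiable, then $x^0$ is the unique globally optimal design;

(ii) if it is satisfiable, then a smooth curve of feasible designs starts at $x^0$, along which the weight has negative derivative and falls to at most $(1-\varepsilon_*)w(x^0)$.

*Proof*

Apply Feige's transformation, and let $n$ now denote the number of variables. Take redundants $z$, $y_l$ for each literal $l$, and $y_Q$ for each clause $Q$. With a small rational constant $\beta>0$, the rows are:

- (A1) the marked plain row $(z,0)$ and the plain row $(z,(-1,0))$, both of length $n$;
- (A2) for each $y=y_l$ or $y_Q$, the marked plain row $(y,0)$ and the plain row $(y,(-4,0))$;
- (A3) for each literal, the two rows $(y_l-z,(0,\pm c))$, with targets $(0,\pm1)$;
- (A4) for each pair $l,\bar l$ of opposite literals, both clamps on $y_l+y_{\bar l}-z$;
- (A5) for each clause $Q=\{l_1,l_2,l_3\}$, both clamps on $y_{l_1}+y_{l_2}+y_{l_3}-z-y_Q$, and pads on $y_{l_1}+y_{l_2}-z$ and $y_{l_1}+y_{l_2}+y_{l_3}-z$;
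- (A6) the gain block $G(z,\beta n)$.

The forms are sequential. The scheme is balanced, since the targets come in opposite pairs. The areas $a^0$ are feasible, with $r=0$ and strain $(1,0)$ in the marked rows. Let $x^0$ be their lift.

Exactly the marked bars are absent from $x^0$. Their forms are independent, so deleting them lowers the number of bars and the dimension of the self-stresses equally. The rank of $B$ is therefore unchanged, and $K(x^0)$ is non-singular.

(ii) Fix a satisfying assignment and $0\le t\le\beta$. Put $z=(t,0)$ and $h=(0,t)$. Put $y_l=z$ for true literals and $y_l=0$ for false ones. Put $y_Q=(j-1)z$ if $Q$ contains $j$ true literals.

Let all unmarked rows be fully stressed; their defects are then zero. Give the marked rows of $y_Q$ and of true literals the strain $(1,0)$ and the area $y'$. For each of the $n$ false literals, the two strains in (A3) add up to $(-2t/c,0)$. Its marked row has area zero, and we give it the strain $(1+2t/c,0)$. Give the marked row of $z$ the strain $(1-2t/c,0)$ and the area $t/(1-2t/c)$.

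Then (3) and (4) hold. By Proposition 4.4 the weight is
$$W-2\beta nt+\frac{2nt^2}{c-2t}.$$
Its derivative is at most $-\beta n$ on $[0,\beta]$. Since $W=O(n)$, lifting this curve proves (ii).

(i) Consider a feasible state of weight at most $W$, and put $t=z'$. By (5), $X\le2\beta nt$, so $t\ge0$.

If $t=0$, all defects vanish. Then $z=0$ and $y_l'\ge|y_l''|$. The clamps give $r=0$, and so $a=a^0$. By Proposition 4.2 it remains to exclude $t>0$.

Let $Y=\varepsilon t$, where $\varepsilon$ is a small absolute constant and $\beta\le\varepsilon/2$. The rows (A1) have defects at most $X/n\le Y$. Hence $t\le2$ and $\|z\|\le5$.

Call a redundant $y$ *sound* if all rows involving it have defects at most $Y$. By (A2), a sound $y$ has $y'\ge-Y$ and $\|y\|\le5$. Call two of the redundants $y$ *neighbours* if they occur in a common form. Each has $O(1)$ neighbours. We claim that, if $y_l$ and its neighbours are sound, then
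$$y_l=0\qquad\text{or}\qquad y_l'\ge t-O(Y).\tag{6}$$

Suppose that $y_l\ne0$ and $y_l'<t$, and consider the first component of the equation of $y_l$.

- The marked row is present, so it contributes at most 1.
- Its partner in (A2) has area at least 2 and contributes $-1+O(Y)$.
- The $O(1)$ clamps and pads have $\|L(r)\|\le25$, so they contribute $O(Y)$.
- The rows (A3) have areas at most $2c$, so together they contribute at most $(y_l'-t)/c$.

The sum is zero, which proves (6).

Of each pair of opposite literals, declare true the one with the larger $y'$, breaking ties arbitrarily. Call $Q$ *good* if all redundants within two neighbour steps of $y_Q$ are sound. For a good clause, (A5) gives $\sum_{l\in Q}y_l'\ge t-O(Y)>0$. By (6), some $l\in Q$ has $y_l'\ge t-O(Y)$, and then (A4) gives $y_{\bar l}'\le O(Y)$. For $\varepsilon$ small enough, $l$ is true.

At most $X/Y\le2\beta n/\varepsilon$ rows have defects above $Y$, and each spoils $O(1)$ clauses. For $\beta$ small enough, the assignment therefore satisfies more than a fraction $1-\gamma$ of the clauses. This is a contradiction. □

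### 5.2. Achtziger's conjecture

*Theorem 5.2*

There is a standard truss for which $(\mathcal W)$ has a unique globally optimal solution $(x,s,u)$, and this solution is not a KKT point. After scaling the loads, the same holds if local buckling constraints $s_b^k\ge-\mu_bx_b^2$, with any given $\mu_b>0$, are added.

*Proof*

Take the truss of Theorem 5.1 for an unsatisfiable formula. The optimal state is unique because $K(x^0)$ is non-singular. Linearize (3) and (4) in the direction
$$\dot z=(1,0),\qquad\dot y_l=\dot y_Q=(1/2,0),\qquad\dot h=(0,1).$$

In every row outside (A3), $\dot q_i$ is a multiple of $e_i$, and we let $\dot a_i$ be that multiple. It is positive in the marked rows. In the unmarked rows outside (A3), put $\dot e_i=0$. In (A3), put $\dot a_i=0$ and $\dot e_i=(-1/(2c),0)$. This changes only a strain component whose bounds are inactive.

The marked rows have $a_i=0$, so their $\dot e_i$ are unrestricted. Their forms are $z$, $y_l$ and $y_Q$, so these $\dot e_i$ can be chosen to satisfy (4).

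The lift of this direction solves (2). By balance, the derivative of its weight is $-2\kappa\beta n<0$. Hence the KKT conditions fail.

Scaling the loads by a large factor scales $x^0$ and $s$ by that factor, and makes buckling inactive in all present bars. So the scaled design remains the unique optimum. In an absent bar, the linearized buckling constraint is $\dot s_b^k\ge0$. It holds because $\dot s_b=\gamma_b\dot q_i$ and $\gamma_b>0$. □

By Theorem 3.1(ii), the conjecture is nevertheless true for almost all stress bounds when only stress constraints are imposed.

### 5.3. Arbitrary designs

If $K(x)$ is singular, Theorem 3.1 calls for a search through all equilibrium displacements. We now show that arbitrary polynomial systems can be hidden in these displacements.

An *inversion system* consists of equations $\xi_i=1$, $\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=1$, in unknowns restricted to $[1/2,2]$. Deciding its solvability is ∃ℝ-complete [20, Theorem 7]. A *θ-solution* is a point of the box that violates each equation by at most $\theta$.

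We first append a very small positive number to the system, a device familiar from References [21, 22]. We write $\xi_0=1$.

*Proposition 5.3 (Preparation)*

An inversion system can be extended in polynomial time to a system in $\xi_1,\dots,\xi_n\in[1/2,2]$ that is solvable exactly when the original is. It consists of inversions $\xi_i\xi_j=1$ and homogeneous linear equations $A(\xi_0,\dots,\xi_n)=0$, each with integer coefficients of total absolute value at most 17. Moreover, there is a $\delta\in(0,1/8]$ such that:

(i) for $0\le\theta\le1/144$, every $\theta$-solution has $|\xi_n-1-\delta|\le6\theta$;

(ii) if there is a $\delta$-solution, then there is a solution.

*Proof*

Add unknowns $p_k,\tilde p_k$ and the equations
$$8p_0=9,\qquad p_k\tilde p_k=1,\qquad p_{k+1}=p_k+\tilde p_k-1\qquad(0\le k<N),$$
and let $\xi_n=p_N$. Their exact solution is $p_k=1+\delta_k$, where $\delta_0=1/8$, $\delta_{k+1}=\varphi(\delta_k)$ and $\varphi(d)=d^2/(1+d)$. Thus $0<\delta:=\delta_N\le8^{-2^N}$.

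In a $\theta$-solution, $|p_{k+1}-1-\varphi(p_k-1)|\le3\theta$. The function $\varphi$ has Lipschitz constant at most $1/2$ on $[-1/6,1/6]$. Induction gives $|p_k-1-\delta_k|\le6\theta$, which is (i).

By Reference [23, Theorem 1], an integer polynomial of degree at most 4 and encoding size $M$ that is positive on the box has minimum at least $2^{-2^{\mathrm{poly}(M)}}$ there. Apply this to the sum of the squared residuals of the original system. It follows that (ii) holds for a polynomially bounded $N$. □

*Theorem 5.4*

From an inversion system one can construct in polynomial time a standard truss and a rational feasible design $x^0$ such that:

(i) if the system has no solution, then $x^0$ is the unique globally optimal design;

(ii) if it has one, then a straight segment of feasible designs starts at $x^0$, along which the weight strictly decreases.

*Proof*

Apply Proposition 5.3, and discard linear equations that vanish identically. Take redundants $z_j,\zeta_j$ for $0\le j\le n$, and $h_Q$ for each inversion $Q$. With a new small rational constant $\beta>0$, the rows are:

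- (B1) the plain rows $(2z_j-z_0,0)$ and $(2z_0-z_j,0)$ for $j\ge1$, and the plain row $(z_0,(-1,0))$;
- (B2) for $j\ge0$, both clamps on $\zeta_j$ and a pad on $z_j+\zeta_j$;
- (B3) for each linear equation, the clamp $C_+(A(z))$ and pads on the partial sums of $A(z)$;
- (B4) for each inversion $Q:\xi_i\xi_j=1$ and each $\omega=\pm1$:
  - the plain rows $(z_0+z_i+\omega h_Q,0)$ and $(z_0+z_j+\omega h_Q,0)$,
  - the clamp $C_\omega(z_0+\omega h_Q)$,
  - the *extra row* $(z_0+\omega h_Q,-c(1,\omega))$, with target $(-1,0)$;
- (B5) the gain block $G(z_n-z_0,\beta)$;
- (B6) a pad on each $z_j$.

The forms are sequential, starting from $z_j$, $\zeta_j$, $z_0+h_Q$ and $h$. The balance condition holds for $\zeta_j$, $h_Q$ and $h$. For $z_j$, the imbalance is an integer multiple of $(1,0)$. We remove it by lengthening one row of the pad (B6).

(ii) Given a solution $\xi$ and $0\le t\le1$, put
$$z_j=(t\xi_j,0),\qquad\zeta_j=0,\qquad h_Q=(0,t),\qquad h=(0,t\delta),$$
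and let all rows be fully stressed. All defects vanish.

The plain rows in (B4) have the strains $(1,\omega/(1+\xi_i))$ and $(1,\omega/(1+\xi_j))$. The extra row has the strain $-(1,\omega)$. All other plain rows have $e=\nu$. We keep these values when an area is zero.

The clamps and the gain block contribute nothing to (4). The first components of (4) therefore hold by balance. The second components from (B4) cancel between $\omega=1$ and $\omega=-1$, except in the equation of $h_Q$. There they add up to
$$2\Big(\frac1{1+\xi_i}+\frac1{1+\xi_j}-1\Big)=\frac{2(1-\xi_i\xi_j)}{(1+\xi_i)(1+\xi_j)}=0.\tag{7}$$

So the areas are feasible. They are affine in $t$, start at $a^0$, and weigh $W-2\beta\delta t$. Let $x^0$ be the lift of $a^0$. The same strains with all $\xi_j=1$ show that $a^0$ is feasible even if the system has no solution.

(i) Consider a feasible state of weight at most $W$, and put $t=z_0'$. All defects are at most $X$. The rows (B1) give
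$$t\le1+X,\qquad t/2-X\le z_j'\le2t+X\quad(j\ge1),\qquad|z_j''|\le z_j'+X\quad(j\ge0).$$
For the last bound, write $3z_j$ and $3z_0$ as positive combinations of the two forms $2z_j-z_0$ and $2z_0-z_j$. By (5),
$$X\le2\beta(z_n'-t)\le2\beta(t+X).\tag{8}$$
For small $\beta$ this yields $X\le4\beta t$, $0\le t\le2$ and $\|z_j\|\le3t$. The clamps give
$$\zeta_j=O(X),\qquad h_Q=(z_0'',t)+O(X).$$

If $t=0$, then $X=0$ and $r=0$, so $a=a^0$. By Proposition 4.2, it remains to show that $t>0$ implies solvability.

For small $\beta$, all forms in (B2) and (B4) have values of norm at most $c/2$. The second component of the equation of $\zeta_j$ reads
$$(z_j''+\zeta_j'')(1/a+1/\tilde a)=O(X),$$
where $a,\tilde a\le2c$ are the areas of its pad. Hence $z_j''=O(X)$ for all $j$. It follows that $h_Q=(0,t)+O(X)$, and (B3) gives $A(z')=O(X)$.

A plain row in (B4) thus has force $(t+z_i',\omega t)+O(X)$ and area $t+z_i'+O(X)\ge t$. So its strain has
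$$e''=\frac{\omega t}{t+z_i'}+O(X/t).$$
The extra row has the same force as one row of its clamp, and the same area up to $O(X)$. So its strain is $-(1,\omega)+O(X)$. The second component of the equation of $h_Q$ becomes
$$\frac t{t+z_i'}+\frac t{t+z_j'}-1=O(X/t).$$

Let $\xi_j$ be the point of $[1/2,2]$ nearest to $z_j'/t$; the distance is at most $X/t$. By the identity in (7), $\xi$ is a $\theta$-solution with $\theta=CX/t$, where $C\ge1$ is absolute. Require $4C\beta\le1/144$, so that $\theta\le1/144$. Then (8) and Proposition 5.3(i) give
$$\theta\le2C\beta\,(z_n'/t-1)\le(\delta+7\theta)/288 .$$
Hence $\theta\le\delta$, and the system is solvable by Proposition 5.3(ii). □

### 5.4. Consequences

*Theorem 5.5*

For standard trusses and rational feasible designs, deciding stationarity is ∀ℝ-complete, and so is deciding local optimality. Restricted to designs with a non-singular stiffness matrix, deciding stationarity is coNP-complete.

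*Proof*

Hardness follows from Theorems 5.1 and 5.4. We prove membership.

Let $K(x)$ be non-singular, with $P$ the support of $x$. Near $x$, the strains are smooth rational functions of the design. The feasible set is there a finite union of closed pieces, one for each set $S$ of absent bars. In such a piece, the volumes vanish outside $P\cup S$ and are non-negative on $S$, and the strain bounds hold on $P\cup S$.

Each piece containing $x$ satisfies the Mangasarian–Fromovitz condition at $x$. Indeed, the strains are homogeneous of degree $-1$, so the direction $x+\eta\mathbf 1_S$ works for small $\eta>0$. The tangent cone of the piece is therefore its linearized cone. A set $S$ and a linear program thus certify non-stationarity.

In general, let $R$ be the set of pairs $(\eta,\rho)$ for which some feasible $\tilde x$ has
$$\|\tilde x-x\|\le\rho,\qquad w(\tilde x)<w(x)-\eta\|\tilde x-x\|.$$
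The design is non-stationary exactly when some $\eta>0$ has $(\eta,\rho)\in R$ for all $\rho>0$. It is not locally optimal exactly when this holds for $\eta=0$.

For formulas with a fixed number of quantifier blocks and free variables, quantifier elimination produces polynomials of singly exponential degree and bit length [17, Theorem 14.16]. By Cauchy's bound on roots, the interval of suitable $\eta>0$, if non-empty, contains $\eta_0=2^{-2^{N}}$ for a polynomially bounded $N$.

Substitute $\eta_0$, or 0, into the quantifier-free description of $R$. By the same bound, the infimum of the admissible $\rho$ is either zero or larger than $\rho_0=2^{-2^{\tilde N}}$, with $\tilde N$ polynomially bounded. It remains to test whether $(\eta_0,\rho_0)$, or $(0,\rho_0)$, lies in $R$. Repeated squaring expresses this as an existential formula of polynomial size. This argument is the elimination of infinitesimal quantifiers of Reference [21]. □

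*Corollary 5.6 (Limits of optimality conditions)*

Assume that NP ≠ coNP. Consider any condition on designs of standard trusses that holds at every unique global optimum and has certificates verifiable in polynomial time. Then it also holds at some design from which a smooth feasible descent curve removes a fraction $\varepsilon_*$ of the weight.

*Proof*

Otherwise, by Theorem 5.1, the condition would certify unsatisfiability. □

The corollary restricts every improvement of the limit conditions of Reference [1]. Global solutions of the perturbed problems form one of the stationary sequences, so any such condition must hold at a unique global optimum.

Theorem 5.4 also restricts descent methods. A stationary design that is no heavier than $x^0$ equals $x^0$ exactly when the system has no solution. Computing such a design exactly is therefore ∃ℝ-hard.

## 6. COMPUTATION OF STATIONARY DESIGNS

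We now drop the requirement that the result be no heavier than a given design, and return to a single load case. Stationarity is defined as before, with respect to the feasible designs of the problem at hand. Case (a) below is an instance of the weight minimization problem of Reference [1].

*Theorem 6.1*

For planar trusses with one load case, supported by pins and one roller, computing a stationary design is NP-hard in each of the following cases:

(a) there is one rigid obstacle, with a negative gap, and all bars but one have stress bounds $\pm1$;

(b) there is no obstacle, all stress bounds are $\pm1$, and the volumes have upper bounds.

This remains true if a feasible design is supplied and only a point within distance 1 of some stationary design is requested.

*Proof*

Hamiltonicity of 3-connected cubic graphs is NP-complete [24]. It suffices to decide whether a Hamiltonian cycle passes through a given edge $e_0$. Let the graph have $N$ vertices.

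*The truss.* Take one row of unit length for each edge. Its form is the value of a circulation on that edge, which is non-zero because there are no bridges. These forms are sequential: list the edges outside a spanning tree first, and then remove leaves of the tree one at a time. Apply Proposition 4.1, call the result the *network*, and put $\Delta=\kappa N$.

Replace the pin above one peak of the zigzag of $e_0$ by a node $p$ that slides vertically, with upward displacement $U$. Join $p$ by a *spare bar* to a pin at $p+(1/2,2\Delta)$. Its strain is $-U/\Lambda$, where $\Lambda=2\Delta+1/(8\Delta)$.

In case (a), the load at $p$ is 1, upwards. The spare bar has bounds $\pm\Delta/\Lambda$, and the obstacle imposes $U\ge\Delta$.

In case (b), the load is $M+1$, where $M=4N$. A *main bar* joins $p$ to a pin at $p+(0,\Delta)$. The volume bounds are $M\Delta$ for the main bar, $\Lambda^2/\Delta$ for the spare bar, and $|\gamma_b|$ in the network.

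In both cases an empty network is feasible, with $U=\Delta$ and a unit vertical force in the spare bar. Moreover, every feasible state has three properties:

- $U>\kappa(N-1)$;
- $U\le\Delta$ if the spare bar is present;
- the spare bar and the network together carry at least a unit force.

These are clear in case (a). In case (b), the spare bar and the network carry at most $\Lambda/\Delta+1\le4$. So the main bar is present and $U\le\Delta$. Also $M+1\le(M+1)U/\Delta+1$, which gives the first property. The third holds because the main bar carries at most $M$.

*Loaded networks.* The forces in the network correspond to a circulation $q$, whose value $T$ on $e_0$ is the force carried at $p$. Orient the edges with $q\ne0$ along $q$. By virtual work, for every directed cycle among them, the sum of $|\gamma_b||B_bu|$ over its bars equals $U$ times the value of the cycle on $e_0$.

This sum is positive, and at most $\kappa$ times the number of edges of the cycle. So the cycle passes through $e_0$ in the positive direction and has $N$ edges. If there is no Hamiltonian cycle through $e_0$, then $q=0$. In that case *every feasible design has spare volume at least $\Lambda>2$.*

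*Stationary designs.* Suppose now that such a cycle exists, and that a stationary design contains the spare bar. It contains no unloaded bar, since such a bar could be shrunk.

The support of $q$ is a union of directed cycles, so these cycles span all circulations on it. Each has $N$ edges and contains $e_0$. Hence strains of absolute value 1 in all loaded network bars, with the signs of their forces, are compatible with $U=\Delta$.

Move the displacement linearly towards such a state, keeping all forces fixed. No strain of a present bar decreases in absolute value, so no volume increases, and the design stays feasible. By stationarity, we already have $U=\Delta$, and all loaded network bars are fully stressed.

A unit of vertical force now costs the weight $\Lambda^2/\Delta>\Delta$ in the spare bar. It costs $\Delta$ in the network and in the main bar. We transfer a little force away from the spare bar as follows.

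- If the network is empty, use a fully stressed Hamiltonian cycle through $e_0$.
- If it is not empty, scale it up. Since $|q|\le T$ on every edge, the volume bounds allow this unless we are in case (b) with $T=1$.
- In that last situation the main bar carries less than $M$ and is below its bound, so enlarge it.

Each transfer is a feasible first-order descent, a contradiction. Hence *every stationary design has spare volume zero.*

An approximation of the spare volume within 1 therefore decides whether the Hamiltonian cycle exists. □

## 7. CONCLUSIONS AND FURTHER RESEARCH

For contact-free trusses and almost all stress bounds, stationarity of a design is exactly the validity of the KKT conditions at all of its equilibrium displacements. Two effects make it difficult to verify. Absent bars that lie exactly at their stress bounds produce coNP-hardness, and can destroy the KKT property of an optimum. Non-unique displacements raise the complexity to ∀ℝ.

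Several questions remain open. We do not know whether computing an arbitrary stationary design is hard when there are no volume bounds and all gaps are non-negative. Theorem 3.1 does not cover contact or buckling. Finally, our counterexample uses two load cases, so Achtziger's conjecture for one load case with local buckling is not settled here.
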